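\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\para}[1]{\noindent{\bf #1}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Achieving Optimal Regret in Distributed Machine Learning Using Elastic Power-Mean Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted power-$p$ mean (WPM) is a non-linear aggregation function for distributed machine learning over time-varying networks. Its regret bound multiplies the Lipschitz constant $G$ of the losses by a large network factor, even when all devices hold similar data. So do the best general bounds for non-smooth decentralized online learning. In this paper, we prove that the network factor need only multiply the heterogeneity $H\le 2G$ of the losses. Let $q=p+1$, let $\tau$ be the relaxation time of the network, and let $R$ bound the $\ell_q$ norm of the comparator. We design an elastic version of WPM whose regret, averaged over devices and $T$ rounds, is $O(R(G+H\tau^{1/q})T^{-1/q})$, with an absolute constant and no logarithm. For $T\ge\tau$, we prove a matching lower bound for all algorithms. Unmodified WPM attains the same rate if the network contracts in every round. At the price of a logarithm in the network term, one variant needs to know neither $H$ nor the contraction rate, and another gives the guarantee to every device.
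\end{abstract}

\begin{IEEEkeywords}
Distributed Machine Learning, Weighted Power Mean, Time-Varying Networks, Data Heterogeneity, Minimax Regret
\end{IEEEkeywords}

\section{Introduction}

Vehicles, drones and phones that train a model together communicate over sparse and changing links. Distributed machine learning (DML) lets each of them alternate between local training and aggregation of its neighbors' models. Their data are often related: two cars in one city see different images of similar streets.

Du \emph{et al.}~\cite{du} propose aggregating by a weighted power-$p$ mean (WPM) and training by the matching mirror descent step. They consider $m$ devices with convex $G$-Lipschitz losses, aggregation weights of at least $\zeta$, and a network that is connected over each window of $B$ rounds. Put $q=p+1$. With the best learning rate, their main theorem bounds the regret per device and round, against a comparator of norm at most $R$, by
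\begin{equation}\label{eq:source}
O\Big(GR\,\big(m^3B/(\zeta T)\big)^{1/q}\Big).
\end{equation}

This bound does not distinguish similar data from unrelated data. If all devices sample one distribution, each could reach $O(GRT^{-1/q})$ alone, yet \eqref{eq:source} charges the full network factor. The usual proof cannot avoid this. It bounds the distance between models by accumulating differences of subgradients. Near a kink, these differences have order $G$ even for identical losses.

Our key observation is that \emph{aggregating models that disagree reduces the regret bound}. A power mean lowers the total Bregman divergence to every comparator by the same amount, which we call the gap. Disagreement costs only $H$ per unit of distance, where $H$ measures how much the losses differ, and we charge this cost to the gap. On a time-varying network, models can separate and reunite between two contacts without producing a gap. We handle this by coupling each model to a slowly moving local buffer.

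The \textbf{main contributions} are the following.
\begin{itemize}
\item We propose elastic WPM (EWPM) and bound its average regret by $43R(G+H\tau^{1/q})T^{-1/q}$ (Theorem~\ref{thm:main}). It uses one subgradient and one transmitted vector per round. Under the assumptions of~\cite{du}, one can always take $H=2G$ and $\tau=2m^2B/\zeta$. The theorem also covers unmodified WPM, and lowers $m^3$ to $m^2$ in~\eqref{eq:source} for every device.
\item We let the observed gaps set the learning rates, so that $H$, $m$ and $\zeta$ need not be known (Theorem~\ref{thm:self}).
\item We obtain the improved dependence on $H$ for every individual device, using local proximal steps (Theorem~\ref{thm:each}). For $p=1$, this also improves the bound of Wan \emph{et al.}~\cite{wan} on fixed graphs whenever $H\ll G$.
\item We prove that no algorithm has a better worst-case rate than EWPM when $T\ge\tau$ (Theorem~\ref{thm:lower}).
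\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:design} presents the mechanism. Section~\ref{sec:analysis} proves the upper bounds. Section~\ref{sec:eval} evaluates them against a lower bound and earlier results, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:related}

\para{DML with Non-Smooth Losses.}
Yang \emph{et al.}~\cite{aims} extend~\cite{du} to uniformly convex mirror maps, with the same network factor. Duchi \emph{et al.}~\cite{duchi} analyze averaging in the dual space for strongly convex maps, and Nedi\'c \emph{et al.}~\cite{noot} bound the relaxation time by $O(m^2B/\zeta)$. Up to a logarithm, their techniques already suffice for the step from $m^3$ to $m^2$. On a fixed graph with spectral gap $\rho$, Wan \emph{et al.}~\cite{wan} obtain Euclidean regret $O(GR\rho^{-1/4}\sqrt{\ln m/T})$ and a nearly matching lower bound. Yang \emph{et al.}~\cite{yang26} extend this rate to compressed messages. However, in all these regret bounds the network factor multiplies $G$. Kovalev \emph{et al.}~\cite{kov24} give faster, optimal rates for Euclidean losses that stay fixed over time, whereas the theorem of~\cite{du} lets them change.

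\para{DML with Similar Data.}
Koloskova \emph{et al.}~\cite{kolo} separate heterogeneity from noise for smooth losses. Neglia \emph{et al.}~\cite{neglia} refine the subgradient analysis using the spread of the realized subgradients, which can have order $G$ when $H=0$. Patel \emph{et al.}~\cite{patel} study federated online learning with bounded heterogeneity, charging each device only its own loss. We know of no earlier bound of the form $G+H\tau^{1/q}$ for the global regret of non-smooth losses on these networks.

\para{Ideas That We Build On.}
Our buffer resembles the center variable of elastic averaging~\cite{easgd}, and alternating two copies is a standard treatment of delay~\cite{wo}. Using the gap is related to viewing gossip as a penalty~\cite{yuan}. Tuning a learning rate by accumulated Jensen gaps comes from AdaHedge~\cite{ada}. We also use implicit updates~\cite{kb}, the Bregman centroid identity~\cite{ban}, a refined Young inequality~\cite{km}, and a coordinatewise power map to transfer a spectral gap to $\ell_q$~\cite{mat}. The network in our lower bound is the rotating star of Kovalev \emph{et al.}~\cite{kov21}.

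\section{Design}\label{sec:design}

\subsection{Problem Formulation}
Fix a real $p\ge1$, and put $q=p+1$ and $r=q/p$. Thus $1/q+1/r=1$ and $r\le2\le q$. We write $\|\cdot\|$ for the $\ell_q$ norm on $\R^n$, which is the norm in which the mirror map of~\cite{du} is uniformly convex. Its dual is the $\ell_r$ norm $\|\cdot\|_*$. Powers of vectors and their entries are signed and coordinatewise: $x^\alpha=\operatorname{sgn}(x)|x|^\alpha$.

There are $m\ge2$ devices. In round $t$, device $i$ uses a model $y_{i,t}\in\R^n$, receives a loss $f_{i,t}$, and computes $g_{i,t}\in\partial f_{i,t}(y_{i,t})$. All devices then send messages to their current neighbors simultaneously. For a fixed comparator $u$, define
\[
\Reg_i=\frac1{mT}\,\E\sum_{t=1}^T\sum_{j=1}^m\big(f_{j,t}(y_{i,t})-f_{j,t}(u)\big)
\]
and $\Reg=\frac1m\sum_i\Reg_i$. Every model is thus tested on the losses of all devices. The regret in~\cite{du} omits the factor $1/m$, and \eqref{eq:source} uses our normalization. The expectation allows random losses, such as minibatch losses.

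\subsection{Mechanism Overview}
A \emph{slot} stores a pair $(s,y)$ consisting of an inverse learning rate and a model. Initially $s=1/\eta$ in all slots. A \emph{mirror step} with subgradient $g$ replaces $y$ by
\begin{equation}\label{eq:step}
z=\Pi\big((y^p-g/s)^{1/p}\big).
\end{equation}
The \emph{aggregate} of pairs $(s_l,z_l)$ with probability weights $\pi_l$ is the pair $(s,y)$ given by
\begin{equation}\label{eq:agg}
\begin{gathered}
\tilde s=\sum_l\pi_ls_l,\qquad y=\Big(\frac1{\tilde s}\sum_l\pi_ls_lz_l^p\Big)^{1/p},\\
s=\tilde s+\frac\lambda r\Big(\sum_l\pi_ls_l\|z_l\|^q-\tilde s\|y\|^q\Big).
\end{gathered}
\end{equation}
It depends only on the $\pi$-average of the triples $(s_l,s_lz_l^p,s_l\|z_l\|^q)$. We use two modes.
\begin{itemize}
\item In the \emph{fixed mode}, $\lambda=0$ and $\Pi$ is the identity. Then $s\equiv1/\eta$, and \eqref{eq:agg} is the ordinary power mean.
\item In the \emph{self-tuned mode}, $\lambda=1/(4R^q)$, $\Pi(x)=x/\max\{1,\|x\|/R\}$, and all models start at $0$. Since $\|y^p\|_*=\|y\|^p$, all models keep norm at most $R$.
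\end{itemize}

WPM, in the form analyzed in~\cite{du}, is the fixed mode with one slot per device. In round $t$, device $i$ takes a mirror step and then aggregates with row $i$ of a doubly stochastic matrix $P(t)$ supported on the current graph.

EWPM (Algorithm~\ref{alg}) uses three slots per device and divides time into windows of $B$ rounds. During each window, the devices run a linear protocol that turns inputs $v_j$ into outputs $\sum_jQ_{ij}v_j$. The default protocol is \emph{gossip}, for which $Q$ is the product of the matrices $P(t)$ of the window.

\begin{algorithm}[t]
\caption{One window of EWPM at device $i$.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{State:} a private, a buffer and a shared slot; $\beta=1/(2B)$.
\STATE Start the protocol on the triple of the shared slot.
\FOR{each round $t$ of the window}
\STATE Use the private model as $y_{i,t}$, and apply \eqref{eq:step} to it.
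\STATE Aggregate (private, buffer) with weights $(1-\beta,\beta)$ and with weights $(\beta,1-\beta)$.
\STATE Store the two results as the private and buffer slots.
\ENDFOR
\STATE From the protocol's output, replace the shared slot by the aggregate of all shared slots with weights $(Q_{ij})_j$.
\STATE Exchange the roles of the buffer and shared slots.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

We begin with the assumptions. Let $J$ be the $m\times m$ matrix with entries $1/m$.

\begin{assumption}\label{as:net}
There is $\chi\ge1$ such that the matrix $Q$ of every window is doubly stochastic and satisfies $\|Q-J\|_2^2\le1-1/\chi$. For WPM, $Q$ is the gossip product. We call $\tau=\chi B$ the relaxation time.
\end{assumption}

Two cases are of particular interest. The first is the \emph{standard condition} assumed in~\cite{du}: the protocol is gossip, the diagonal and edge entries of each $P(t)$ are at least $\zeta$, and the graphs of each window have a strongly connected union. Under this condition, Nedi\'c \emph{et al.}~\cite{noot} prove that every $v\in\R^m$, with sorted entries $v_{(l)}$, satisfies
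\[
\|v\|_2^2-\|Qv\|_2^2\ge\frac\zeta2\sum_{l<m}(v_{(l+1)}-v_{(l)})^2 .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:noot}
\max_{i,j}(v_i-v_j)^2\le\frac{2m}\zeta\big(\|v\|_2^2-\|Qv\|_2^2\big),
\end{equation}
so we may take $\chi=2m^2/\zeta$. The transposed matrices also meet the standard condition, so \eqref{eq:noot} holds for $Q^\top$ too.

The second case is a fixed symmetric $P$ with $\|P-J\|_2\le1-\rho$, where $0<\rho<1$. Chebyshev acceleration~\cite{scaman} computes
\[
Q=C_B\big(P/(1-\rho)\big)\big/C_B\big(1/(1-\rho)\big)
\]
in $B$ rounds, where $C_B$ is the Chebyshev polynomial. Since $\cosh\sqrt\rho\le1/(1-\rho)$, we have $\|Q-J\|_2\le2e^{-B\sqrt\rho}$. For $B=\lceil\rho^{-1/2}\ln(4m)\rceil$, this is at most $1/(2m)$. Hence $Q$ is nonnegative and we may take $\chi=2$.

\begin{assumption}\label{as:loss}
Each $f_{i,t}$ is convex and $G$-Lipschitz with respect to $\|\cdot\|$.
\end{assumption}

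Both assumptions are in force throughout this section. Let $\bar f_{i,t}$ be the conditional expectation of $f_{i,t}$ given the rounds before $t$, and put
\[
F_t=\frac1m\sum_i\bar f_{i,t},\qquad h_{i,t}=\bar f_{i,t}-F_t .
\]
The \emph{heterogeneity} $H\in[0,2G]$ is any common Lipschitz constant of the $h_{i,t}$. The value $2G$ is always valid, so this adds no assumption. If in each round all devices sample one distribution, then $H=0$. For deterministic losses, $\bar f_{i,t}=f_{i,t}$.

Let $w(x)=\|x\|^q/q$. Its Bregman divergence is
\[
D(x,y)=\|x\|^q/q+\|y\|^q/r-\langle y^p,x\rangle .
\]
It is at most $2R^q$ on the ball of radius $R$, and it satisfies
\begin{equation}\label{eq:three}
\langle y^p-z^p,z-x\rangle=D(x,y)-D(x,z)-D(z,y).
\end{equation}
The next three claims are proved in the Appendix.

\begin{claim}[Distances]\label{cl:dist}
For all $x,y$, we have $\|x-y\|\le2\|x^p-y^p\|_*^{1/p}$ and
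\[
\|x-y\|^q\le2^{q-2}\|x^{q/2}-y^{q/2}\|_2^2\le2.5^qD(x,y).
\]
\end{claim}

We next define the \emph{gap} $\delta$ of the aggregation \eqref{eq:agg}, and a distance $U$ from a reference pair $(\sigma,b)$ held by some slot. In the fixed mode,
\[
\delta=\sum_l\pi_lD(y,z_l),\qquad U(s,y)=D(b,y).
\]
In the self-tuned mode,
\begin{align*}
\delta&=\frac1\lambda\Big(\ln s-\sum_l\pi_l\ln s_l\Big),\\
U(s,y)&=\frac s\sigma D(b,y)+\frac1\lambda\Big(\frac s\sigma-1-\ln\frac s\sigma\Big).
\end{align*}

\begin{claim}[Aggregation]\label{cl:agg}
In \eqref{eq:agg}, for every $x$,
\begin{equation}\label{eq:centroid}
\sum_l\pi_ls_lD(x,z_l)=\tilde sD(x,y)+\sum_l\pi_ls_lD(y,z_l),
\end{equation}
and $s-\tilde s=\lambda\sum_l\pi_ls_lD(y,z_l)$. In both modes, $U(\sigma,b)=0$, every pair $(s',y')$ held by a slot has $U(s',y')\ge\frac45D(b,y')$, and
\begin{align}
\sum_l\pi_lU(s_l,z_l)&\le U(s,y)+\delta,\label{eq:U}\\
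\sum_l\pi_lD(y,z_l)&\le\tfrac54\delta.\label{eq:gap}
\end{align}
\end{claim}

\begin{claim}[Spectral Gap]\label{cl:spec}
Let $Q$ be the matrix of a window. For points $a_i,b_j\in\R^n$, put $\mathcal D=\frac1m\sum_{i,j}Q_{ij}D(a_i,b_j)$. There is a point $c$ with
\[
\frac1m\sum_j\|b_j-c\|^q\le2.5^q\chi\mathcal D .
\]
The same holds for the $a_i$, with another point $c$. Under the standard condition with $\chi=2m^2/\zeta$, the average on the left may be replaced by the maximum.
\end{claim}

In both mechanisms, a round consists of mirror steps followed by an aggregation of all slots with the rows of one doubly stochastic matrix. A slot that rests has an identity row and zero gap. Let $z_{i,t}$ be the result of the mirror step at $y_{i,t}$.

For the analysis only, we continue the run with zero losses until the end of the window after the one containing $T$. Let $\Delta$ be $1/m$ times the sum of all gaps in this run. Let $D_0$ be $1/m$ times the sum of $D(u,y)$ over the initial models of all slots. Lemma~\ref{lem:gain} shows that $\Delta$ lowers the regret of the devices on their own losses.

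\begin{lemma}\label{lem:gain}
Put $\mathcal G=\Delta/\eta$ in the fixed mode. For self-tuned EWPM, assume $\|u\|\le R$ and put $\mathcal G=\frac3{2\lambda\eta}(e^{\lambda\Delta/3}-1)$. Then $\|y_{i,t}-z_{i,t}\|\le4(\eta G)^{1/p}$, and
\begin{multline*}
\frac1m\sum_{t\le T}\sum_i\big(f_{i,t}(y_{i,t})-f_{i,t}(u)\big)\\
\le\frac{D_0}\eta+2TG(\eta G)^{1/p}-\mathcal G .
\end{multline*}
\end{lemma}

\begin{proof}
By Claim~\ref{cl:agg}, $s\ge1/\eta$ at all times. Consider a mirror step, and let $\hat z$ be its result before applying $\Pi$. Claim~\ref{cl:dist} gives $\|y-\hat z\|\le2(\eta G)^{1/p}$. If $\Pi$ moves $\hat z$, it moves it by $\|\hat z\|-R\le\|\hat z-y\|$. This proves the first assertion.

For a unit vector $v$, the derivative of $\alpha\mapsto D(u,\alpha v)$ is $p\alpha^{p-1}(\alpha-\langle v^p,u\rangle)$. It is nonnegative for $\alpha\ge\|u\|$, so $D(u,z)\le D(u,\hat z)$. Convexity and \eqref{eq:three} now give
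\begin{equation}\label{eq:onestep}
f(y)-f(u)\le s\big(D(u,y)-D(u,z)\big)+2G(\eta G)^{1/p}.
\end{equation}

We track the potential $\frac1m\sum sD(u,y)$, summed over all slots. It starts at $D_0/\eta$ and is nonnegative. By \eqref{eq:onestep}, it suffices to show that the aggregations lower it by at least $\mathcal G$ in total. In the fixed mode, this follows from \eqref{eq:centroid} and double stochasticity.

In the self-tuned mode, $D(u,y)\le1/(2\lambda)$, so Claim~\ref{cl:agg} gives
\[
sD(u,y)\le\sum_l\pi_ls_lD(u,z_l)-\frac{s-\tilde s}{2\lambda}.
\]
The total decrease is therefore at least $\frac1{2\lambda m}\sum_k(s_k-1/\eta)$, where $s_k$ are the final values in the $3m$ slots. The gaps telescope to $\Delta=\frac1{\lambda m}\sum_k\ln(\eta s_k)$. The AM--GM inequality finishes the proof.
\end{proof}

Lemma~\ref{lem:cons} shows that the same quantity controls the consensus distance. For EWPM, its bound does not involve the subgradients.

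\begin{lemma}\label{lem:cons}
Put $\Delta'=\Delta$ for EWPM and $\Delta'=\Delta+4TB^{1/p}(\eta G)^r$ for WPM. There are points $c_t$ such that
\[
\Big(\sum_{t\le T}\frac1m\sum_j\|z_{j,t}-c_t\|^q\Big)^{1/q}\le9(\tau\Delta')^{1/q}.
\]
Under the standard condition with $\chi=2m^2/\zeta$, the average over $j$ may be replaced by the maximum.
\end{lemma}

\begin{proof}
Consider a window $I=\{t_0,\dots,t_1-1\}$ with $t_0\le T$. We choose $c_t$ constant on $I$.

\emph{EWPM.} Fix a device $j$. Take as reference pair the content $(\sigma,b_j)$ of its buffer at the end of $I$, before the roles are exchanged. Let $K_t$ be the value of $U$ at this slot at the start of round $t$, so that $K_{t_1}=0$. Let $Z_t$ be the value of $U$ at the private slot after its mirror step, and let $\delta_t$ be the gap of the buffer's aggregation. By \eqref{eq:U},
\[
(1-\beta)K_t+\beta Z_t\le K_{t+1}+\delta_t .
\]
Multiply by $(1-\beta)^{t_1-1-t}\in[\frac12,1]$ and sum over $I$. The terms in $K$ telescope to $(1-\beta)^BK_{t_0}\ge0$ on the left. Hence $\sum_IZ_t\le4B\sum_I\delta_t$, and
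\begin{equation}\label{eq:buffer}
\sum_{t\in I}\|z_{j,t}-b_j\|^q\le2.5^q\cdot5B\sum_{t\in I}\delta_t .
\end{equation}

The models $b_j$ then rest in the shared slots until the end of the next window, when they are aggregated. Let $\delta^I$ be the average of those $m$ gaps. By \eqref{eq:gap} and Claim~\ref{cl:spec}, some $c$ satisfies
\begin{equation}\label{eq:shared}
\frac1m\sum_j\|b_j-c\|^q\le2.5^q\cdot\tfrac54\chi\delta^I .
\end{equation}
Average \eqref{eq:buffer} over $j$, and sum both estimates over the windows. By Minkowski's inequality, the quantity in the lemma is at most
\[
2.5(5B\Delta)^{1/q}+2.5(\tfrac54\tau\Delta)^{1/q}\le9(\tau\Delta)^{1/q}.
\]
For the maximum, sum \eqref{eq:buffer} over $j$ instead. This replaces $B$ in the first term by $mB\le\tau$, and \eqref{eq:shared} holds with the maximum.

\emph{WPM.} Put $a_i=y_{i,t_1}$ and $Q^t=P(t_1-1)\cdots P(t)$, with $Q^{t_1}$ the identity. Now let
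\[
K_t=\frac1m\sum_{i,j}Q^t_{ij}D(a_i,y_{j,t}),
\]
define $Z_t$ likewise with $z_{j,t}$, and let $\delta_t$ be the average gap in round $t$. Then $K_{t_1}=0$, and \eqref{eq:centroid} gives $Z_t=K_{t+1}+\delta_t$. Exchanging $y$ and $z$ in \eqref{eq:three} shows that a mirror step satisfies $D(a,y)-D(a,z)\le\eta G\|y-a\|$. By Claim~\ref{cl:dist} and Jensen's inequality,
\[
K_t\le Z_t+2.5\,\eta GK_t^{1/q},
\]
while $K_t=Z_t$ for $t>T$.

Let $M_I$ be the largest of the $K_t,Z_t$ for $t\in I$, and let $T_I\le B$ count the rounds of $I$ up to $T$. Then
\[
M_I\le\sum_I\delta_t+2.5\,T_I\eta GM_I^{1/q}.
\]
Young's inequality gives $M_I\le r\sum_I\delta_t+(2.5\,T_I\eta G)^r$. Since $\sum_IT_I^r\le TB^{1/p}$, we obtain $\sum_IM_I\le2\Delta'$.

Claim~\ref{cl:spec}, applied to $\mathcal D=K_{t_0}$, provides $c$ with $\frac1m\sum_i\|a_i-c\|^q\le2.5^q\chi M_I$. Minkowski's inequality with the weights $Q^t_{ij}/m$ yields
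\[
\Big(\frac1m\sum_j\|z_{j,t}-c\|^q\Big)^{1/q}\le2.5M_I^{1/q}+2.5(\chi M_I)^{1/q}.
\]
For the maximum, fix $j$ and use the weights $(Q^t_{ij})_i$, which replaces the first $M_I$ by $mM_I\le\chi M_I$. In both cases the bound is at most $5(\chi M_I)^{1/q}$. Summing $q$th powers gives the lemma, since $5\cdot2^{1/q}\le9$.
\end{proof}

\begin{theorem}\label{thm:main}
In the fixed mode, the following hold for all $T$, $\eta$, $u$ and initial models.

(a) EWPM satisfies
\begin{equation}\label{eq:main}
\Reg\le\frac{D_0}{\eta T}+10G(\eta G)^{1/p}+41H(\eta\tau H)^{1/p}.
\end{equation}

(b) WPM satisfies \eqref{eq:main} with the additional term $4G(\eta BG)^{1/p}$.

(c) Under the standard condition, (a) and (b) hold for every $\Reg_i$ with $H=2G$ and $\tau=2m^2B/\zeta$.

In particular, suppose all models start at $0$ and $\|u\|\le R$. Put $\Gamma=G+H\tau^{1/q}$ for EWPM and $\Gamma=GB^{1/q}+H\tau^{1/q}$ for WPM. For $\eta=R^p/(\Gamma T^{1/r})$, each bound is at most
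\[
43\,R\,\Gamma\,T^{-1/q}.
\]
\end{theorem}

\begin{proof}
The models of round $t$ are determined by earlier rounds. We may therefore exchange $f_{j,t}$ and $\bar f_{j,t}$ in the expected regret and in the expected left side of Lemma~\ref{lem:gain}. Since $\sum_ih_{i,t}=0$, every outcome satisfies
\begin{align}
&\frac1m\sum_i\big(F_t(y_{i,t})-\bar f_{i,t}(y_{i,t})\big)\notag\\
&\quad=\frac1m\sum_i\big(h_{i,t}(c_t)-h_{i,t}(y_{i,t})\big)\notag\\
&\quad\le\frac Hm\sum_i\|y_{i,t}-c_t\|.\label{eq:het}
\end{align}
By the two lemmas and H\"older's inequality, the sum of the right side over $t\le T$ is at most $4HT(\eta G)^{1/p}+9HT^{1/r}(\tau\Delta')^{1/q}$. Adding Lemma~\ref{lem:gain} and using $H\le2G$ gives
\begin{multline}\label{eq:master}
T\,\Reg\le\frac{D_0}\eta+10TG(\eta G)^{1/p}\\
+\E\big[9HT^{1/r}(\tau\Delta')^{1/q}-\mathcal G\big].
\end{multline}
This holds in both modes. By Young's inequality and $9^r/r\le41$,
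\[
9HT^{1/r}(\tau\Delta')^{1/q}\le\frac{\Delta'}\eta+41TH(\eta\tau H)^{1/p}.
\]
The difference $\Delta'/\eta-\mathcal G$ is $0$ for EWPM and $4TG(\eta BG)^{1/p}$ for WPM. This proves (a) and (b).

For (c), replace \eqref{eq:het} by
\[
F_t(y_{i,t})-\frac1m\sum_j\bar f_{j,t}(y_{j,t})\le2G\max_j\|y_{j,t}-c_t\|
\]
and use the maximum in Lemma~\ref{lem:cons}.

For the last assertion, $D_0\le\frac32R^q$, and the remaining terms total at most $41\eta^{1/p}\Gamma^r=41R\Gamma T^{-1/q}$.
\end{proof}

This choice of $\eta$ depends on $H$ and $\chi$, which describe other devices' data and future links. The self-tuned mode starts from the learning rate of an isolated device. With gossip, its only inputs are $p,G,R,T$ and $B$.

\begin{theorem}\label{thm:self}
Let $\|u\|\le R$ and $\ell=\ln(e+H\tau^{1/q}/G)$. Self-tuned EWPM with $\eta=R^p/(GT^{1/r})$ satisfies
\[
\Reg\le R\big(18G+32H(\tau\ell)^{1/q}\big)T^{-1/q}.
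\]
It also satisfies $\Reg\le3GRT^{-1/q}+HR$.
\end{theorem}

\begin{proof}
Put $A=H\tau^{1/q}$ and $x=\lambda\Delta/3\ge0$. Then $\Delta=12R^qx$ and $\mathcal G=6GRT^{1/r}(e^x-1)$. Since $9\sqrt{12}\le32$, inequality \eqref{eq:master} gives
\[
\Reg\le RT^{-1/q}\big(18G+\E[32Ax^{1/q}-6Ge^x]\big).
\]
If $x\le\ell$, the bracket is at most $32A\ell^{1/q}$. Otherwise write $x=\ell+\xi$. As $\ell\ge1$, we have $x^{1/q}\le\ell^{1/q}+\xi/2$. Also $6Ge^x\ge6Ae^\xi\ge16A\xi$, so the same bound holds. For the second assertion, take $c_t=0$ in \eqref{eq:het} and drop $\mathcal G\ge0$ in Lemma~\ref{lem:gain}.
\end{proof}

Finally, we obtain the dependence on $H$ for each device separately. Here the losses are deterministic, and a device may use its own past losses in full. Divide time into phases of $L$ rounds, over each of which the protocol delivers a doubly stochastic $Q$ with $\|Q-J\|_2\le1/(2m)$. Composing windows gives $L=B\lceil2\chi\ln(2m)\rceil$. On a fixed graph, $L=\lceil\rho^{-1/2}\ln(4m)\rceil$ suffices.

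In \emph{proximal WPM}, device $i$ has an anchor $a_{i,k}$ for phase $k$, with $a_{i,1}=a_{i,2}=0$. Let $\Phi_{i,k}$ be the sum of its losses in that phase. The anchors evolve by
\begin{align*}
b_{i,k}&=\argmin_x\big\{\eta\Phi_{i,k}(x)+D(x,a_{i,k})\big\},\\
a_{i,k+2}&=\Big(\sum_jQ_{ij}b_{j,k}^p\Big)^{1/p},
\end{align*}
where the power mean is computed during phase $k+1$. Within phase $k$, the device runs mirror descent centered at its anchor on the losses $\tilde f_t=f_{i,t}+H\|\cdot-a_{i,k}\|$:
\[
y_{i,t}=a_{i,k}+\Big(-\eta'\sum_{t'<t\text{ in phase }k}\tilde g_{t'}\Big)^{1/p}.
\]
Here $\tilde g_t\in\partial\tilde f_t(y_{i,t})$ and $\eta'=17^q\eta$.

\begin{theorem}\label{thm:each}
Let $\|u\|\le R$, $\Gamma=G+HL^{1/q}$ and $\eta=R^p/(17\Gamma T^{1/r})$. For deterministic losses and every device $i$, proximal WPM satisfies
\[
\Reg_i\le323\,R\,\big(G+HL^{1/q}\big)\,T^{-1/q}.
\]
\end{theorem}

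\begin{proof}
Sums over $k$ run over the phases that meet $\{1,\dots,T\}$, and $L_k\le L$ counts the rounds of phase $k$ up to $T$. Losses after round $T$ are zero. Put
\begin{align*}
\mathcal M_k&=\frac1m\sum_jD(b_{j,k},a_{j,k}),\\
\mathcal D_k&=\frac1m\sum_{l,j}Q_{lj}D(a_{l,k+2},b_{j,k}),
\end{align*}
and $\mathcal D_{-1}=\mathcal D_0=0$. By optimality, $(a_{j,k}^p-b_{j,k}^p)/\eta$ is a subgradient of $\Phi_{j,k}$ at $b_{j,k}$. Apply \eqref{eq:three} and \eqref{eq:centroid}, and telescope over the odd and the even phases. As $2w(u)\le R^q$, this gives
\begin{multline}\label{eq:prox}
\frac\eta m\sum_{k,j}\big(\Phi_{j,k}(b_{j,k})-\Phi_{j,k}(u)\big)\\
\le R^q-\sum_k(\mathcal M_k+\mathcal D_k).
\end{multline}

Next we show that all anchors are close. Abbreviate $a_l=a_{l,k+2}$ and $b_j=b_{j,k}$. By \eqref{eq:centroid}, $a_l$ minimizes $\sum_jQ_{lj}D(\cdot,b_j)$. All entries of $Q$ lie in $[\frac1{2m},\frac2m]$, so for all $l,l'$,
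\begin{align*}
\frac1m\sum_jD(a_l,b_j)&\le2\sum_jQ_{lj}D(a_{l'},b_j)\\
&\le8\sum_jQ_{l'j}D(a_{l'},b_j).
\end{align*}
Averaging over $l'$ bounds the left side by $8\mathcal D_k$. By Claim~\ref{cl:dist}, any two of these anchors are within distance $5(8\mathcal D_k)^{1/q}$. Fix $i$, and put
\[
d_k=\Big(\frac1m\sum_j\|b_{j,k}-a_{i,k}\|^q\Big)^{1/q}.
\]
Since $2.5+5\sqrt8\le17$, the triangle inequality through $a_{j,k}$ gives
\begin{equation}\label{eq:dk}
d_k^q\le17^q(\mathcal M_k+\mathcal D_{k-2}).
\end{equation}

The losses $\tilde f_t$ are $3G$-Lipschitz. Translate the origin to $a=a_{i,k}$ and sum \eqref{eq:onestep} over phase $k$. For every $b$,
\[
\sum_t\big(\tilde f_t(y_{i,t})-\tilde f_t(b)\big)\le\frac{\|b-a\|^q}{q\eta'}+18L_kG(\eta'G)^{1/p}.
\]
By the definition of $H$,
\[
F_t(x)\le\tilde f_t(x)-h_{i,t}(a)\le F_t(x)+2H\|x-a\|.
\]
As in \eqref{eq:het}, we also have $\frac1m\sum_j(F_t-f_{j,t})(b_{j,k})\le Hd_k$. Taking $b=b_{j,k}$ and averaging over $j$ therefore yields
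\begin{multline*}
\sum_tF_t(y_{i,t})\le\frac1m\sum_j\Phi_{j,k}(b_{j,k})+3HL_kd_k\\
+\frac{d_k^q}{q\eta'}+18L_kG(\eta'G)^{1/p}.
\end{multline*}
By Young's inequality,
\[
3HL_kd_k\le\frac{d_k^q}{q\eta'}+5L_kH(\eta'LH)^{1/p}.
\]
Sum over $k$. By \eqref{eq:dk} and $q\ge2$, the terms in $d_k^q$ total at most $\eta^{-1}\sum_k(\mathcal M_k+\mathcal D_k)$, which \eqref{eq:prox} cancels. Thus
\[
\Reg_i\le\frac{R^q}{\eta T}+18(\eta')^{1/p}\Gamma^r=323R\Gamma T^{-1/q}.\qedhere
\]
\end{proof}

\section{Evaluations}\label{sec:eval}

Our evaluation is analytical; we report no experiments.

\subsection{Lower Bound}
We compare with all algorithms, allowing randomization, unlimited messages, advance knowledge of the network, and full access to each device's own past losses.

\begin{theorem}\label{thm:lower}
Fix $p,G,R,T,B$, $\chi\ge1$ and $H\in[0,2G]$. There is a network whose gossip products satisfy Assumption~\ref{as:net} with the following property. For every algorithm, there are deterministic losses on $\R^T$ satisfying Assumption~\ref{as:loss} with heterogeneity at most $H$, and a comparator with $\|u\|\le R$, such that
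\[
\Reg\ge\frac R{64}\Big(GT^{-1/q}+H\min\{1,(\tau/T)^{1/q}\}\Big).
\]
\end{theorem}

\begin{proof}
Let $k=\max\{1,\lfloor\chi/3\rfloor\}\ge\chi/6$. Split $m=3k$ devices into groups $V_1,V_2,V_3$ of size $k$. Links exist only in the last round of each window, and each has weight $1/m$. If $\chi<3$, the graph is a triangle and $Q=J$. Otherwise, it is a star on all devices whose center cycles through $V_2$. The Laplacian of a star has eigenvalues $0,1,m$, so $\|Q-J\|_2^2=(1-1/m)^2\le1-1/\chi$.

We use two random instances with independent uniform signs $\epsilon_1,\epsilon_2,\dots$. In both, all losses are nonnegative and vanish at $u$.

In the first, $u_t=\epsilon_tRT^{-1/q}$ and all devices receive $G|x_t-u_t|$ in round $t$. The models of that round are independent of $\epsilon_t$. The expected regret is therefore at least $GRT^{-1/q}$.

In the second, divide time into $N=\lceil T/(kB)\rceil$ blocks of $k$ windows, the last possibly incomplete. Put $u_b=\epsilon_bRN^{-1/q}$ for $b\le N$ and $u_b=0$ otherwise. During block $b$, the devices in $V_1$ receive $\frac H2|x_b-u_b|$ and the others receive $0$. Thus $F_t(x)=\frac H6|x_b-u_b|$.

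The models used by $V_3$ in block $b$ are independent of $\epsilon_b$. For the triangle, nothing is sent in the block until all its models have been used. For the stars, each member of $V_2$ is the center at most once in the block. Before its turn, it hears only what earlier centers sent at their turns. By induction, no center's message depends on $\epsilon_b$, and $V_3$ hears only from centers.

The expected regret is thus at least $\frac1{18}HRN^{-1/q}$. Since $N\le\max\{1,12T/\tau\}$, this is at least $\frac1{63}HR\min\{1,(\tau/T)^{1/q}\}$. Choose the instance with the larger bound, fix signs that attain at least the expectation, and use $\max\{a,b/63\}\ge(a+b)/64$.
\end{proof}

\subsection{Comparison of Results}

\para{Optimality.}
Theorem~\ref{thm:main}(a) matches Theorem~\ref{thm:lower} for $T\ge\tau$, and the second bound of Theorem~\ref{thm:self} matches it for $T<\tau$. Over all networks with parameters $(\chi,B)$, the minimax value of $\Reg$ is therefore
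\[
\Theta\Big(GR\,T^{-1/q}+HR\min\{1,(\tau/T)^{1/q}\}\Big),
\]
with constants independent of every parameter. For $T\ge\tau$, unmodified WPM is optimal if $B=O(1)$ or $H\chi^{1/q}\ge G$.

\begin{table}[t]
\centering
\caption{Regret bounds in units of $RT^{-1/q}$, up to absolute constants.}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Network & Device & Bound\\
\midrule
\cite{du,aims} & standard & each & $G(m^3B/\zeta)^{1/q}$\\
Thm.~\ref{thm:main}(c) & standard & each & $G(m^2B/\zeta)^{1/q}$\\
Thm.~\ref{thm:each} & standard & each & $G+H(m^2B\ln m/\zeta)^{1/q}$\\
\midrule
\cite{wan}, $p=1$ & fixed & each & $G\rho^{-1/4}\sqrt{\ln m}$\\
Thm.~\ref{thm:each}, $p=1$ & fixed & each & $G+H\rho^{-1/4}\sqrt{\ln m}$\\
\midrule
Thm.~\ref{thm:main}(a) & $(\chi,B)$ & average & $G+H(\chi B)^{1/q}$\\
\bottomrule
\end{tabular}
\end{table}

\para{Scalability.}
Table~\ref{tab} lists the bounds. As an example, take $p=1$ and a ring with weights $1/3$, so that $\rho=\Theta(m^{-2})$. In units of $(GR/\varepsilon)^2$, the number of rounds that guarantees regret $\varepsilon$ is $O(m^3)$ by~\cite{du} and $O(m\ln m)$ by~\cite{wan}. With the Chebyshev protocol, our bounds give $O(1+(H/G)^2m\ln m)$. If each device draws a fraction $1-\alpha$ of its data from a common distribution, then $H\le2\alpha G$. EWPM then needs a number of rounds independent of $m$ whenever $\alpha\le(m\ln m)^{-1/2}$.

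\para{Limitations.}
Optimality refers to the class of networks with given $(\chi,B)$ and to losses that may change over time. A particular graph or a fixed loss may allow faster methods. We do not know whether the logarithms in Theorems~\ref{thm:self} and~\ref{thm:each} are necessary, or whether Theorem~\ref{thm:each} can be achieved with one subgradient per round.

\section{Conclusion}\label{sec:con}

We determined the minimax average regret of DML with non-smooth losses over time-varying networks of a given relaxation time, in the geometry of every power mean. The network affects only the term proportional to the heterogeneity of the losses. Elastic WPM attains the optimal rate because the gaps produced by aggregation pay for the disagreement between models. The same gaps can also tune the learning rates.

\section{Appendix}

\subsection{Proof of Claim~\ref{cl:dist} (Distances)}
\begin{proof}
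For real $a,b$ and $\alpha\ge1$, we have $|a^\alpha-b^\alpha|\ge2^{1-\alpha}|a-b|^\alpha$, an inequality also used in~\cite{du}. It follows from superadditivity of the power on $[0,\infty)$ if the signs agree, and from convexity otherwise. Take $\alpha=p$, raise to the power $r$ and sum over coordinates to get the first assertion. Take $\alpha=q/2$, square and sum to get the second.

For the third, consider one coordinate and put $X=|x|^{q/2}$ and $Y=|y|^{q/2}$. Its contribution to $D$ is $X^2/q+Y^2/r-xy^p$. If the signs agree, weighted AM--GM gives
\[
xy^p=(XY)^{2/q}(Y^2)^{1-2/q}\le\tfrac2qXY+(1-\tfrac2q)Y^2,
\]
so the contribution is at least $(X-Y)^2/q$. Otherwise it is at least $(X^2+Y^2)/q\ge(X+Y)^2/(2q)$. Hence $\|x^{q/2}-y^{q/2}\|_2^2\le2qD(x,y)$. Finally, $2^{q-2}\cdot2q\le2.5^q$, because $1.25^q\ge eq\ln1.25\ge q/2$.
\end{proof}

\subsection{Proof of Claim~\ref{cl:agg} (Aggregation)}
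\begin{proof}
By \eqref{eq:three},
\[
D(x,z_l)-D(x,y)-D(y,z_l)=\langle z_l^p-y^p,y-x\rangle .
\]
The right side sums to zero with the weights $\pi_ls_l$, which proves \eqref{eq:centroid}. Taking $x=0$ gives the formula for $s-\tilde s$. The remaining assertions are immediate in the fixed mode.

In the self-tuned mode, minimizing over $s'$ gives
\[
U(s',y')\ge\frac1\lambda\ln\big(1+\lambda D(b,y')\big)\ge\tfrac45D(b,y'),
\]
since $\lambda D\le\frac12$. By \eqref{eq:centroid} and the formula for $s-\tilde s$,
\begin{multline*}
\sum_l\pi_lU(s_l,z_l)=\frac{\tilde s}\sigma D(b,y)\\
+\frac1\lambda\Big(\frac s\sigma-1-\sum_l\pi_l\ln\frac{s_l}\sigma\Big).
\end{multline*}
As $\tilde s\le s$, this is at most $U(s,y)+\delta$, which is \eqref{eq:U}. Choosing $(\sigma,b)=(s,y)$ yields \eqref{eq:gap}.
\end{proof}

\subsection{Proof of Claim~\ref{cl:spec} (Spectral Gap)}
\begin{proof}
Put $v_j=b_j^{q/2}$, $\bar v=\frac1m\sum_jv_j$ and $c=\bar v^{2/q}$. A weighted mean minimizes the weighted squared Euclidean distance, and $Q$ is doubly stochastic. Therefore
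\[
\mathcal E:=\sum_{i,j}Q_{ij}\|a_i^{q/2}-v_j\|_2^2\ge\sum_j\|v_j\|_2^2-\sum_i\|(Qv)_i\|_2^2 .
\]
Assumption~\ref{as:net}, applied to each coordinate, gives $\sum_j\|v_j-\bar v\|_2^2\le\chi\mathcal E$. Using Claim~\ref{cl:dist} twice,
\[
\frac1m\sum_j\|b_j-c\|^q\le2^{q-2}\chi\mathcal E/m\le2.5^q\chi\mathcal D .
\]
Under the standard condition, summing \eqref{eq:noot} over coordinates gives $\|v_j-\bar v\|_2^2\le\chi\mathcal E/m$ for every $j$, which proves the version with the maximum. For the $a_i$, exchange the two families in $\mathcal E$ and use $Q^\top$.
\end{proof}

\end{document}
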